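\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}_n}
\newcommand{\yh}{\widehat{y}}
\newcommand{\sbar}{\bar\sigma}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Online Matrix Completion without the Logarithm:\\ A Resolvent Burkholder Function}}
\author{Claude}
\date{Autonomous unpublished manuscript}

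\begin{document}
\maketitle

\begin{abstract}
Foster, Rakhlin and Sridharan used the Burkholder method to compete with the unit nuclear norm ball of $d_1\times d_2$ matrices at regret $\sigma\sqrt{2\log d}$, where $\sigma^2$ is the matrix variance of the data and $d=d_1+d_2$. We remove the logarithm from the leading term in their main application, online matrix completion. If an adaptive adversary queries each row, column and entry at most $\sigma_1^2$, $\sigma_2^2$ and $\sigma_*^2$ times, a deterministic polynomial-time strategy has regret at most
\[
(1+\eps)(\sigma_1+\sigma_2)+O_\eps\big(\sigma^{2/3}\sigma_*^{1/3}\sqrt{\log d}\big),\qquad \sigma=\max\{\sigma_1,\sigma_2\}.
\]
The second term is negligible once $\sigma\gg\sigma_*\log^{3/2}d$, and the first is optimal, including its constant. The same Burkholder function gives a martingale counterpart of the Bandeira--van Handel inequality. We also show that two natural strengthenings, both true for independent sums, fail for martingales.
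\end{abstract}

\section{Introduction}

Regret bounds for matrix prediction and concentration bounds for matrix martingales usually come from one potential, the trace of a matrix exponential. This potential makes no use of the structure of the increments, and it costs a factor $\sqrt{\log d}$. For sums of independent matrices it is now well understood when that factor is superfluous. This paper asks whether it can be removed when an adversary chooses each increment after seeing the past.

Our starting point is the work of \citet{FRS18}, who showed how to turn a \emph{Burkholder function} of suitable sufficient statistics into a prediction strategy. For $L$-Lipschitz losses and the nuclear norm ball of radius $r$, their Theorem~2 and Corollary~3 give regret
\begin{equation}\label{eq:frs}
rL\,\sigma\sqrt{2\log d}
\quad\text{whenever}\quad
\max\Big\{\Big\|\sum_t X_tX_t^\top\Big\|,\Big\|\sum_t X_t^\top X_t\Big\|\Big\}\le\sigma^2 .
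\end{equation}
In online matrix completion each $X_t$ is the indicator of an entry, and $\sigma^2$ bounds the number of queries in a row or column. Suppose this number is $k$ and no entry is repeated. Then \eqref{eq:frs} is of order $rL\sqrt{k\log d}$, and transductive methods give $rL\sqrt d$ \citep{CS11,RSS12}. We know of no better bound for this class. On the other hand, if the queried entries are fixed in advance and filled with independent Gaussians, \citet{BvH16} bound the expected spectral norm by
\begin{equation}\label{eq:bvh}
(1+\eps)(\sigma_1+\sigma_2)+C_\eps\,\sigma_*\sqrt{\log d}.
\end{equation}
This suggests the rate $2rL\sqrt k$. Their proof counts closed walks and uses independence to discard every walk that crosses some edge only once. That step is unavailable when later queries depend on earlier outcomes.

We prove that the suggested rate is correct. Our main result, Theorem~\ref{thm:main}, is an efficient strategy with
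\[
\Reg\le rL\Big[(1+\eps)(\sigma_1+\sigma_2)+C_\eps\,\sigma^{2/3}\sigma_*^{1/3}\sqrt{\log d}\Big].
\]
Since $\sigma_*\le\sigma$, this is never of larger order than \eqref{eq:frs}. It is smaller by a factor of order $\sqrt{\log d}$ when $\sigma\ge\sigma_*\log^{3/2}d$. In the example above, the minimax regret is $(2+o(1))rL\sqrt k$ throughout the range $\log^3d\ll k\le\min\{d_1,d_2\}$.

The strategy stores one more statistic than that of \citet{FRS18}, namely how often each individual entry has been queried. Its Burkholder function is built from the diagonal of a resolvent and is evaluated by convex programming.

Adaptivity does have a cost, so the result cannot follow from a general transfer of independent bounds to martingales. In Section~\ref{sec:lower} we show that \eqref{eq:bvh} is false for adaptive queries. We also show that for unrestricted $X_t$ the logarithm in \eqref{eq:frs} is needed even under the ``intrinsic freeness'' condition that removes it for independent sums \citep{BBvH23}.

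\section{Problem Setup and Sufficient Statistics}\label{sec:setup}

In round $t=1,\dots,n$ the learner sees $X_t\in\R^{d_1\times d_2}$, predicts $\yh_t\in[-B,B]$, and then sees an outcome $y_t$. The loss $\ell(\cdot,y)$ is convex and $L$-Lipschitz on $\R$ and has a minimizer in $[-B,B]$. We may therefore choose a subgradient $\delta_t\in[-L,L]$ of $\ell(\cdot,y_t)$ at $\yh_t$ that is nonnegative if $\yh_t=B$ and nonpositive if $\yh_t=-B$. Writing $\|\cdot\|_\Sigma$ for the nuclear norm, convexity gives
\begin{equation}\label{eq:lin}
\Reg:=\sum_{t=1}^n\ell(\yh_t,y_t)-\inf_{\|W\|_\Sigma\le r}\sum_{t=1}^n\ell(\langle W,X_t\rangle,y_t)
\le\sum_{t=1}^n\delta_t\yh_t+r\Big\|\sum_{t=1}^n\delta_tX_t\Big\| .
\end{equation}

An \emph{entry query} is a matrix $X_t=b_te_{i_t}e_{j_t}^\top$ with $b_t\in\R$. A sequence of entry queries has \emph{budget} $(\sigma_1,\sigma_2,\sigma_*)$ if the counts $n_{ij}=\sum_tX_t(i,j)^2$ satisfy
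\[
\max_i\sum_jn_{ij}\le\sigma_1^2,\qquad \max_j\sum_in_{ij}\le\sigma_2^2,\qquad \max_{i,j}n_{ij}\le\sigma_*^2 .
\]
Without loss of generality $0<\sigma_*\le\min\{\sigma_1,\sigma_2\}$. We put $\sigma=\max\{\sigma_1,\sigma_2\}$ and $d=d_1+d_2$.

\textbf{Additional notation}~~~~ The symbol $\|\cdot\|$ denotes the spectral norm of a matrix and the Euclidean norm of a vector, $\lambda_1$ is the largest eigenvalue, and $\circ$ is the entrywise product. Scalar functions and inequalities apply to vectors coordinatewise. We write $\mathbb{S}_0^d$ for the symmetric $d\times d$ matrices with zero diagonal, and $\cN_v$ for those with all entries in $[0,v]$. Finally,
\[
\cH(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad A_{ij}=e_ie_j^\top+e_je_i^\top,\qquad D(N)=\Diag(N\one).
\]

\subsection{Sufficient Statistics}

Given a scale $\theta>0$, the learner maintains
\[
a_t=\sum_{s\le t}\delta_s\yh_s,\qquad
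H_t=\frac1{L\theta}\sum_{s\le t}\delta_s\cH(X_s),\qquad
N_t=\frac1{\theta^2}\sum_{s\le t}\cH(X_s\circ X_s).
\]
For entry queries, $D(N_t)=\theta^{-2}\sum_{s\le t}\cH(X_s)^2$ is the rescaled matrix variance, and the entry budget says that $N_t\in\cN_v$ with $v=\sigma_*^2/\theta^2$.

\begin{proposition}\label{prop:suff}
Let $\sbar=\sqrt{\sigma_1\sigma_2}$, $\mu=(\sigma_1+\sigma_2)/(2\sbar)$ and $\zeta\ge0$. For entry queries with budget $(\sigma_1,\sigma_2,\sigma_*)$ and every $t$,
\[
\frac1L\Big\|\sum_{s\le t}\delta_sX_s\Big\|\le\mu\theta\,\lambda_1\big(H_t-\zeta D(N_t)\big)+\frac{\mu\zeta\sbar^2}{\theta}.
\]
\end{proposition}

To reach $\sigma_1+\sigma_2=2\mu\sbar$, we want to take $\theta\approx\sbar$ and $\zeta\approx1$. We then need a majorant of $\lambda_1(H-\zeta D(N))$ that starts near $1$ and does not increase on average under a centered step. The log-trace-exponential majorant with $\zeta=1$ starts at $\frac12\log d$.

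\section{A Resolvent Burkholder Function}\label{sec:burk}

We first describe the idea. If $\Diag(u)\succ H$, then $u$ certifies an upper bound on $H$. Let $G=(\Diag(u)-H)^{-1}$. A step $\pm bA_{ij}$ in $H$ changes $G$ on average by about $b^2GA_{ij}GA_{ij}G$, and the middle factor $G$ enters only through its $2\times2$ block on $\{i,j\}$. If that block has norm about $1$, raising $u_i$ and $u_j$ by about $b^2$ cancels the drift. The main task is thus to keep the $d$ numbers $G_{kk}$ below roughly $1$.

The step moves $G_{kk}$ with variance about $4b^2G_{ki}^2G_{kj}^2$. If $G_{ki}^2$ or $G_{kj}^2$ is below a small threshold $\tau$, raising $u_i$ and $u_j$ slightly more absorbs this fluctuation. The remaining pairs $(i,j)$ turn out to be few at any one time, so we would like to charge them to the entry budget. However, the adversary can change which pairs they are. We therefore give each $k$ its own vector $c_k$, which at the optimum dominates the squared entries of the $k$th column of the resolvent, suitably scaled. The charge is made through $c_k$.

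Fix parameters $\eps,\eta,v>0$ with
\begin{equation}\label{eq:cond}
\eps\le\tfrac1{20},\qquad \eta\ge\eps^{-2},\qquad \tau:=60\sqrt{\eta v/\eps^3}\le1,
\end{equation}
and set
\[
\zeta=1+5\eps+22\eta\tau,\qquad \kappa=\eps^2/9,\qquad R=3/\sqrt\eps,\qquad \cC=\{c\in\R^d:c\ge0,\ \|c\|\le R\},
\]
\[
f(x)=\eps x+\eps e^{(x-1)/\eps},\qquad \phi(x)=\sqrt{x^2+\tau^2}-\tau .
\]
Let $H\in\mathbb{S}_0^d$ and $N\in\cN_v$. Call $(u,c_1,\dots,c_d)\in\R^d\times\cC^d$ \emph{feasible} if $\Diag(u)\succ H$. At a feasible point define
\begin{gather*}
G=(\Diag(u)-H)^{-1},\qquad G^{(k)}=(\Diag(u+\kappa c_k)-H)^{-1},\\
J_k(c)=\tfrac\kappa2\|c\|^2-5\eta\,\big(e_k+\phi(c)\big)^\top N\big(e_k+\phi(c)\big),\\
s_k=u_k-\zeta(N\one)_k+f\big(G^{(k)}_{kk}\big)+J_k(c_k).
\end{gather*}
Our potential is
\begin{equation}\label{eq:phi}
\Phi(H,N)=\frac1\eta\log\ \inf_{\text{feasible}}\Psi,\qquad \Psi=\sum_{k=1}^de^{\eta s_k}+\tr G .
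\end{equation}

\begin{theorem}\label{thm:burk}
Under \eqref{eq:cond}, $\Phi$ is convex in $H$ and has the following properties on $\mathbb{S}_0^d\times\cN_v$.
\begin{enumerate}
\item[$1^o$] $\Phi(0,0)\le1+2\eps+\eta^{-1}\log(2d)$.
\item[$2^o$] $\Phi(H,N)\ge\lambda_1(H-\zeta D(N))$.
\item[$3^o$] If $i\ne j$, $N+b^2A_{ij}\in\cN_v$, and $\alpha$ is a mean-zero random variable in $[-b,b]$, then
\[
\E\exp\big(\eta\,\Phi(H+\alpha A_{ij},\,N+b^2A_{ij})\big)\le\exp\big(\eta\,\Phi(H,N)\big).
\]
\end{enumerate}
\end{theorem}

By Jensen's inequality, $3^o$ also holds without the exponentials. Hence $a+rL\mu\theta\,(\Phi(H,N)-\Phi(0,0))$ is a Burkholder function in the sense of \citet{FRS18} for steps within the entry budget.

The proof is in Appendix~\ref{app:burk}. Its key step is that optimality in $u$ forces $\|G\circ G\|\le2/\eps$, whatever $H$ may be. The columns of $G$ are then bounded in $\ell_4$ independently of the dimension, which is why few pairs exceed the threshold.

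\section{The Prediction Strategy}\label{sec:alg}

For $0<\eps\le1/20$ and $p\ge1$ define
\[
\cB(p)=(1+6\eps)(\sigma_1+\sigma_2)+180\,\eps^{-3}\sigma^{2/3}\sigma_*^{1/3}\sqrt p .
\]
To tune $\Phi$, first raise the smaller of $\sigma_1,\sigma_2$ to $\eps\sigma$ if it lies below that value. Compute $\sbar$ and $\mu$ from the enlarged budget, and take
\begin{equation}\label{eq:tune}
\eta=p/\eps^2,\qquad \theta=\sbar+60\,\eps^{-5/2}\sbar^{2/3}\sigma_*^{1/3}\sqrt p,\qquad v=\sigma_*^2/\theta^2 .
\end{equation}
The quantity $\cB(p)$ always refers to the original budget.

\begin{theorem}[Main result]\label{thm:main}
Use \eqref{eq:tune} with $p=\log(2d)$, and let $F_t(\xi)=\Phi(H_{t-1}+\xi\theta^{-1}\cH(X_t),N_t)$. On every sequence of entry queries with budget $(\sigma_1,\sigma_2,\sigma_*)$ and every sequence of outcomes, the strategy
\begin{equation}\label{eq:pred}
\yh_t=\mathrm{proj}_{[-B,B]}\Big(-\frac{r\mu\theta}2\big(F_t(1)-F_t(-1)\big)\Big)
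\end{equation}
satisfies
\[
\Reg\le rL\Big[(1+6\eps)(\sigma_1+\sigma_2)+180\,\eps^{-3}\sigma^{2/3}\sigma_*^{1/3}\sqrt{\log(2d)}\Big].
\]
\end{theorem}

Rule \eqref{eq:pred} is the two-point rule of \citet[Lemma~5]{FRS18}, applied to the new potential. It stores $O(d_1d_2)$ numbers between rounds. Each round can be carried out in $\mathrm{poly}(d,1/\eps,\log n)$ operations at the cost of a further factor $1+\eps$ in the bound (Appendix~\ref{app:impl}).

If a constant factor is acceptable, the budget need not be known.

\begin{proposition}\label{prop:doubling}
With restarts, the strategy achieves
\[
\Reg=O\Big(rL\big(\sigma+\sigma^{2/3}\sigma_*^{1/3}\sqrt{\log d}\big)\Big)
\]
on every sequence of entry queries, where $(\sigma_1,\sigma_2,\sigma_*)$ is the smallest budget of the realized sequence.
\end{proposition}

The empirical Rademacher complexity of the nuclear norm ball is $\Omega(r\sigma)$, by the Khintchine--Kahane inequality applied to one row or column. So on each sequence with $\sigma\ge\sigma_*\log^{3/2}d$, the regret is at most a universal constant times $L$ times that complexity.

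Burkholder functions can be added, which extends the result to arbitrary matrices.

\begin{corollary}[Arbitrary side information]\label{cor:general}
Suppose each $X_t$ is split on arrival as $X_t=X_t^0+X_t^1+\dots+X_t^m$. Here $X_t^0$ is arbitrary, and for each $l\ge1$ the matrices $(X_t^l)_{t\le n}$ are entry queries with budget $(\sigma_1,\sigma_2,\sigma_*)$. For any $\eta_0>0$ there is an explicit deterministic strategy with
\[
\Reg\le m\,rL\,\cB(\log 2d)+\frac{\eta_0rL^2}2\Big\|\sum_{t=1}^n\cH(X_t^0)^2\Big\|+\frac{r\log d}{\eta_0}.
\]
\end{corollary}

The case $m=0$ is the bound of \citet{FRS18}. With $m=1$, queries that would exceed the budget can be sent to $X_t^0$, so that only they pay the logarithm. The case $m=2$ covers pairwise comparisons $e_i(e_j-e_{j'})^\top$.

Theorem~\ref{thm:burk} also has a purely probabilistic consequence.

\begin{corollary}[Martingales with adaptively placed entries]\label{cor:mart}
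Let $(\xi_t)$ be a martingale difference sequence in $[-1,1]$. Let $(X_t)$ be predictable entry queries that almost surely have budget $(\sigma_1,\sigma_2,\sigma_*)$, and put $S_t=\sum_{s\le t}\xi_sX_s$. Then for every $\beta\in(0,1)$,
\[
\E\|S_n\|\le\cB(\log2d),\qquad \mathbb{P}\Big(\max_{t\le n}\|S_t\|>\cB\big(\log(2d/\beta)\big)\Big)\le\beta .
\]
\end{corollary}

Under the same hypotheses, the matrix Freedman inequality \citep{Tropp11} has leading term of order $\sigma\sqrt{\log d}$. Intrinsic-dimension refinements \citep{MR26} do not help when the queries are spread evenly over all rows and columns.

\textbf{Related work}~~~~ \citet{HKS12} studied online matrix completion for comparators that also have bounded entries. \citet{Chr14} and \citet{MHT17} removed logarithms in problems of that kind with the log-determinant regularizer. The observation that a bounded diagonal controls the second-order effect of a sparse loss comes from this line of work. There the diagonal bound is a constraint inherited from the comparator class, and the regret is measured by $n$ and $d$ rather than by row and column counts. Bounds in terms of those counts were pursued by \citet{FRS17} before \citet{FRS18}.

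Optimizing over a resolvent is suggested by the formula of \citet{Leh99} for norms of free operators, and $\tr G$ is the barrier of \citet{BSS12}. Potentials from free probability have recently been used to derandomize sharp matrix concentration \citep{WLZ26} and in matrix discrepancy \citep{Kat26}. The latter work also exploits the optimality conditions of a regularized Lehner formula. In those problems the coefficient matrices are known in advance and the algorithm picks the coefficients. Here the future variance profile is unknown and reacts to the past, and the vectors $c_k$ are introduced to deal with this.

\section{Lower Bounds}\label{sec:lower}

In this section $\ell(\yh,y)=L|\yh-y|$ and $B\ge r$. The adversary may stop early by playing $X_t=0$. Let $y_t=B\xi_t$ for independent uniform signs $\xi_t$, and let $X_t$ be predictable with $\|X_t\|\le1$. Since $\ell(x,y_t)=L(B-\xi_tx)$ for $|x|\le B$, every learner has
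\begin{equation}\label{eq:lb}
\E\,\Reg=rL\,\E\|S_n\|,\qquad S_n=\sum_{t=1}^n\xi_tX_t .
\end{equation}
This standard identity shows that the leading term of Theorem~\ref{thm:main} is exact.

\begin{corollary}[Minimax regret]\label{cor:minimax}
Suppose the queries are indicators of distinct entries, with at most $k_1\le d_2$ in any row and at most $k_2\le d_1$ in any column, and let $n\ge k_1k_2$. If $\max\{k_1,k_2\}/\log^3d\to\infty$, the minimax regret is
\[
(1+o(1))\,rL\big(\sqrt{k_1}+\sqrt{k_2}\big).
\]
\end{corollary}

The second term of Theorem~\ref{thm:main} cannot be reduced to the one in \eqref{eq:bvh}.

\begin{proposition}\label{prop:loglog}
For infinitely many $d$ there are predictable entry queries with $\sigma_*=1$ and $\sigma\le\sqrt{\log d}$ such that $\E\|S_n\|=\Omega(\sqrt{\log d\,\log\log d})$.
\end{proposition}

For general matrices, the natural substitute for $\sigma_*^2$ is $\nu^2=\sup_{\|M\|_F\le1}\sum_t\langle M,X_t\rangle^2$, which equals $\max_{i,j}n_{ij}$ for entry queries. When the $X_t$ are deterministic, \citet{BBvH23} bound the expected norm of the corresponding Gaussian series by $O(\sigma+\nu\log^{3/2}d)$, with $\sigma$ as in \eqref{eq:frs}. There is no online analogue.

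\begin{proposition}\label{prop:free}
For infinitely many $d$ there are predictable rank-one matrices $X_t$ that satisfy, on every path, $\nu=O(d^{-1/4})$ and the variance condition in \eqref{eq:frs} with $\sigma=\Theta(\sqrt{\log d})$, and for which $\E\|S_n\|=\Omega(\sigma\sqrt{\log d})$.
\end{proposition}

The adversary in this proposition still queries single entries, but it changes the basis as it goes. So it matters in Theorem~\ref{thm:main} that the basis is fixed.

\section{Discussion}

\textbf{The second term}~~~~ Let $g(d)$ be the smallest function for which regret $O(rL(\sigma+\sigma_*g(d)))$ is achievable. Our results place $g(d)$ between $\sqrt{\log d\log\log d}$ and $\log^{3/2}d$, and we have not closed this gap.

\textbf{Constants and computation}~~~~ The constant in the second term of $\cB$ is large and has not been optimized, so the gain over \eqref{eq:frs} is asymptotic. The strategy also solves convex programs where the trace exponential needs only eigendecompositions. It would be useful to know whether a few local updates of $(u,c_1,\dots,c_d)$ per round suffice.

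\textbf{Other families of queries}~~~~ Entry queries allow the logarithm to be removed, and arbitrary rank-one queries do not. We do not know which fixed families of matrices behave like the former.

\appendix

\section{Proofs}

\subsection{Proofs from Sections~\ref{sec:setup} and~\ref{sec:burk}}\label{app:burk}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Let $w_1,w_2$ be top left and right unit singular vectors of $S=L^{-1}\sum_{s\le t}\delta_sX_s$. The vector $x=(\sqrt{\sigma_2}\,w_1,\sqrt{\sigma_1}\,w_2)/\sqrt{\sigma_1+\sigma_2}$ has unit norm, and
\[
x^\top H_tx=\frac{\|S\|}{\mu\theta},\qquad
x^\top D(N_t)x\le\frac{\sigma_2\sigma_1^2+\sigma_1\sigma_2^2}{\theta^2(\sigma_1+\sigma_2)}=\frac{\sbar^2}{\theta^2}.
\]
Now use $x^\top(H_t-\zeta D(N_t))x\le\lambda_1(H_t-\zeta D(N_t))$.
\end{proof}

Theorem~\ref{thm:burk} needs two lemmas. The first shows that the entry budget makes the negative part of $J_k$ a small perturbation.

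\begin{lemma}\label{lem:J}
If $N\in\cN_v$, then $J_k$ is convex and nonnegative on $\cC$. Moreover, for $c\in\cC$,
\[
\langle\nabla J_k(c),c\rangle\ge\tfrac\kappa2\|c\|^2\qquad\text{and}\qquad\nabla J_k(c)\le\kappa c .
\]
\end{lemma}

\begin{proof}
For $x\ge0$ we have $0\le\phi(x)\le x^2/(2\tau)$, $0\le\phi'(x)\le x/\tau$ and $0\le\phi''(x)\le1/\tau$. Put $g=e_k+\phi(c)$. Then $\nabla J_k(c)=\kappa c-10\eta\,\phi'(c)\circ Ng\le\kappa c$, and
\[
\nabla^2J_k(c)=\kappa I-10\eta\Big[\Diag\big(\phi''(c)\circ Ng\big)+\Diag(\phi'(c))\,N\,\Diag(\phi'(c))\Big].
\]
Since $\|g\|_1\le1+R^2/(2\tau)\le R^2/\tau$, the first matrix in brackets has norm at most $vR^2/\tau^2$. The second has nonnegative entries bounded by those of $v\,\phi'(c)\phi'(c)^\top$, so it obeys the same bound. By \eqref{eq:cond}, $20\eta vR^2/\tau^2=\eps^2/20\le\kappa/2$. Hence $\nabla^2J_k\succeq\frac\kappa2I$ on $\cC$. The remaining claims follow because $\nabla J_k(0)=0$ and $J_k(0)=-5\eta N_{kk}=0$.
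\end{proof}

In particular, at every feasible point,
\begin{equation}\label{eq:slow}
s_k\ge u_k-\zeta(N\one)_k .
\end{equation}

\begin{lemma}\label{lem:opt}
The infimum in \eqref{eq:phi} is attained. At a minimizer, let
\[
z_k=G^{(k)}e_k,\qquad q_k=f'\big(G^{(k)}_{kk}\big),\qquad \omega_k=q_k\,z_k\circ z_k .
\]
Then for all $i,j,k$:
\begin{enumerate}
\item[(a)] $G^{(k)}_{kk}\le1$ and $\eps\le q_k\le1+\eps$;
\item[(b)] $\|G\circ G\|\le2/\eps$;
\item[(c)] $|G_{ij}-G^{(k)}_{ij}|\le\eps$, and in particular $G_{ii}\le1+\eps$;
\item[(d)] $c_k\ge\omega_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a sublevel set $\{\Psi\le M\}$ we have $\Diag(u)-H\succeq I/M$, and $u$ is bounded above by \eqref{eq:slow}. Such sets are compact, so a minimizer exists.

\emph{(a)} Let $\pi_k=e^{\eta s_k}>0$. The constraint on $u$ is open, so
\[
0=\frac{\partial\Psi}{\partial u_i}=\eta\pi_i-\eta\sum_k\pi_kq_kz_k(i)^2-(G^2)_{ii}.
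\]
Therefore
\begin{equation}\label{eq:stat}
\sum_k\pi_kq_kz_k(i)^2\le\pi_i\qquad\text{for every }i .
\end{equation}
Keeping only the term $k=i$ gives $q_i(G^{(i)}_{ii})^2\le1$. The derivative $f'(x)=\eps+e^{(x-1)/\eps}$ exceeds $1$ for $x\ge1$ and lies in $[\eps,1+\eps]$ for $x\le1$. This proves (a).

\emph{(b)} Let $Z$ and $C$ be the matrices with columns $z_k$ and $\kappa c_k$. The equations $(G^{-1}+\kappa\Diag(c_k))z_k=e_k$ say that $Z=G(I-C\circ Z)$. For a matrix $M$ write $\widetilde M_{ik}=M_{ik}\sqrt{\pi_k/\pi_i}$. This operation is conjugation by a diagonal matrix, so
\[
\widetilde Z=\widetilde G\,(I-C\circ\widetilde Z).
\]
By \eqref{eq:stat} and $q_k\ge\eps$, each row of $\widetilde Z$ has squared norm at most $1/\eps$. For any vector $x$, Cauchy--Schwarz gives
\[
\|(C\circ\widetilde Z)x\|^2=\sum_i\Big(\sum_k\widetilde Z_{ik}C_{ik}x_k\Big)^2
\le\frac1\eps\sum_{i,k}C_{ik}^2x_k^2\le\frac{\kappa^2R^2}\eps\|x\|^2=\frac{\eps^2}9\|x\|^2 .
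\]
Thus each row of $\widetilde G=\widetilde Z(I-C\circ\widetilde Z)^{-1}$ has squared norm at most $\eps^{-1}(1-\eps/3)^{-2}\le2/\eps$. Equivalently, $(G\circ G)\pi\le(2/\eps)\pi$. The matrix $G\circ G$ is symmetric with nonnegative entries and $\pi>0$, so Schur's test gives (b).

\emph{(c)} If $0\preceq\Gamma\preceq G$, the Schur product theorem gives $0\preceq\Gamma\circ\Gamma\preceq G\circ G\preceq(2/\eps)I$. Hence
\begin{equation}\label{eq:l4}
\sum_l\Gamma_{il}^4=\big((\Gamma\circ\Gamma)^2\big)_{ii}\le\frac2\eps\,\Gamma_{ii}^2 .
\end{equation}
The resolvent identity gives $0\preceq G-G^{(k)}\preceq\kappa\,G\Diag(c_k)G$. By Cauchy--Schwarz and \eqref{eq:l4},
\[
G_{ii}-G^{(k)}_{ii}\le\kappa\sum_lc_k(l)G_{il}^2\le\kappa R\sqrt{2/\eps}\;G_{ii}\le\tfrac\eps2G_{ii}.
\]
Taking $k=i$ and using (a) shows that $G_{ii}\le2$. So for every $k$ the positive semidefinite matrix $G-G^{(k)}$ has diagonal entries at most $\eps$. All its entries are then at most $\eps$ in absolute value.

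\emph{(d)} The vector $c_k$ appears only in $s_k$, so it minimizes $s_k$ over $\cC$. The gradient of $s_k$ in $c_k$ is $\nabla J_k(c_k)-\kappa\omega_k$. Shrinking $c_k$ toward $0$ preserves feasibility, so Lemma~\ref{lem:J} gives
\[
0\ge\langle\nabla J_k(c_k)-\kappa\omega_k,c_k\rangle\ge\tfrac\kappa2\|c_k\|^2-\kappa\|\omega_k\|\|c_k\| .
\]
By (a) and \eqref{eq:l4} with $\Gamma=G^{(k)}$, it follows that $\|c_k\|\le2\|\omega_k\|\le2(1+\eps)\sqrt{2/\eps}<R$. A small increase in any coordinate of $c_k$ is therefore feasible. Hence $0\le\nabla J_k(c_k)-\kappa\omega_k\le\kappa(c_k-\omega_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:burk}]
\emph{Convexity.} For $Y\succ0$, the function $1/(Y^{-1})_{kk}=\min\{x^\top Yx:x_k=1\}$ is positive and concave. So $(Y^{-1})_{kk}$ is log-convex, and in particular convex. Since $f$ is convex and increasing, Lemma~\ref{lem:J} shows that each $s_k$ is jointly convex in $(H,u,c_k)$. Thus $\Psi$ is a sum of log-convex functions, and $\log\Psi$ is jointly convex in $(H,u,c_1,\dots,c_d)$ on a convex domain. Partial minimization preserves convexity.

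\emph{Property $1^o$.} For $H=N=0$ take $u=\one$ and $c_k=0$. Then $s_k=1+2\eps$ and $\tr G=d$, so $\Psi\le2d\,e^{\eta(1+2\eps)}$.

\emph{Property $2^o$.} At a feasible point, \eqref{eq:slow} gives $H-\zeta D(N)\prec\Diag(s_1,\dots,s_d)$, and $\max_ks_k\le\eta^{-1}\log\Psi$.

\emph{Property $3^o$.} Fix a minimizer for $(H,N)$, with the notation of Lemma~\ref{lem:opt}. Write $A=A_{ij}$ and $P=e_ie_i^\top+e_je_j^\top$, and set
\[
\gamma=1+\eps+|G_{ij}|,\qquad h=\frac{b^2(\gamma+\eps+20\eta\tau)}{1-\eps}.
\]
By Lemma~\ref{lem:opt}(c), $\|PGP\|\le\gamma\le2.1$. Since $b^2\le v\le\eps^3/(3600\eta)$ and $\eta\ge400$,
\begin{equation}\label{eq:small}
b\le\eps/30,\qquad 20\eta\tau b^2\le h\le22\eta v\le\eps/30 .
\end{equation}
For the new state $(H+\alpha A,N+b^2A)$ we use the point $u'=u+h(e_i+e_j)$ and leave every $c_k$ unchanged. Primes denote the resulting quantities. It suffices to show that this point is feasible and that $\E\Psi'\le\Psi$.

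\emph{Step 1: the resolvents.} Let $\Gamma$ be $G$ or one of the $G^{(k)}$, so that $0\prec\Gamma\preceq G$. Then $\Gamma'=(\Gamma^{-1}-\Lambda)^{-1}$, where $\Lambda=\alpha A-hP$ satisfies $\Lambda=P\Lambda P$ and $\|\Lambda\|\le b+h$. The matrix $K=\Gamma^{1/2}\Lambda\Gamma^{1/2}$ has $\|K\|\le\gamma(b+h)\le0.14\,\eps$. In particular $\Gamma^{-1}-\Lambda\succ0$, which proves feasibility.

From $(I-K)^{-1}\preceq I+K+K^2/(1-\|K\|)$ and $\Lambda\Gamma\Lambda\preceq\gamma(b+h)^2P$ we obtain
\[
\Gamma'\preceq\Gamma+\Gamma\Lambda\Gamma+\frac{\gamma(b+h)^2}{1-\|K\|}\,\Gamma P\Gamma .
\]
By \eqref{eq:small} and the definition of $h$,
\[
\frac{\gamma(b+h)^2}{1-\|K\|}\le(\gamma+\eps)\big(b^2+h(2b+h)\big)\le(\gamma+\eps)b^2+\eps h=h-20\eta\tau b^2 .
\]
Consequently
\begin{equation}\label{eq:res}
\Gamma'\preceq\Gamma+\alpha\,\Gamma A\Gamma-20\eta\tau b^2\,\Gamma P\Gamma .
\end{equation}
Taking $\Gamma=G$ gives $\E\tr G'\le\tr G$.

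\emph{Step 2: the term involving $f$.} Fix $k$, and write $z,q,\omega,c$ for $z_k,q_k,\omega_k,c_k$. By \eqref{eq:res}, the entry $G^{(k)}_{kk}$ increases by at most
\[
\Delta=2\alpha z(i)z(j)-w,\qquad w=20\eta\tau b^2\big(z(i)^2+z(j)^2\big).
\]
For every $l$ we have $z(l)^2\le G^{(k)}_{kk}G^{(k)}_{ll}\le1+\eps$. So \eqref{eq:small} gives $\Delta\le\eps$ and $w\le\eps/4$. Since $f$ is increasing and $e^x\le1+x+x^2$ for $x\le1$, the term $f(G^{(k)}_{kk})$ increases by at most $q(\Delta+\Delta^2/\eps)$. Using $\Delta^2\le8b^2z(i)^2z(j)^2+2w^2$, $2w^2/\eps\le w/2$ and $1/(q\eps)\le\eta$, we get
\begin{equation}\label{eq:f}
q(\Delta+\Delta^2/\eps)\le2\alpha q\,z(i)z(j)+8\eta b^2\omega(i)\omega(j)-10\eta\tau b^2\big(\omega(i)+\omega(j)\big).
\end{equation}

\emph{Step 3: the other terms of $s_k$.} The change in $N$ lowers $J_k(c)$ by $10\eta b^2g(i)g(j)$, where $g=e_k+\phi(c)$. If $k\in\{i,j\}$, then $u_k-\zeta(N\one)_k$ also changes, by $h-\zeta b^2$. Together with \eqref{eq:f}, this yields
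\begin{align}
s_k'-s_k\le{}&2\alpha q\,z(i)z(j)+8\eta b^2\omega(i)\omega(j)\notag\\
&-10\eta b^2\Big[\tau\big(\omega(i)+\omega(j)\big)+\phi(c(i))\,\phi(c(j))\Big]+\rho_k .\label{eq:ds}
\end{align}
Here $\rho_k=0$ for $k\notin\{i,j\}$, $\rho_i=h-\zeta b^2-10\eta b^2\phi(c_i(j))$, and $\rho_j$ is defined symmetrically.

All $x,y\ge0$ satisfy $xy\le\tau(x+y)+(x-\tau)_+(y-\tau)_+$, and $\phi(x)\ge(x-\tau)_+$. By Lemma~\ref{lem:opt}(d), the bracket in \eqref{eq:ds} is therefore at least $\omega(i)\omega(j)$.

Next we show that $\rho_i\le0$. Parts (a) and (d) of Lemma~\ref{lem:opt} give $z_i(j)^2\le c_i(j)/\eps$. With part (c) and $\eta\ge\eps^{-2}$,
\[
|G_{ij}|\le\eps+|z_i(j)|\le\frac{3\eps}2+\frac{z_i(j)^2}{2\eps}\le\frac{3\eps}2+\frac\eta2c_i(j)\le\frac{3\eps}2+\frac\eta2\big(\tau+\phi(c_i(j))\big).
\]
It follows that
\[
h\le b^2\,\frac{1+3.5\eps+20.5\,\eta\tau+\frac\eta2\phi(c_i(j))}{1-\eps}\le b^2\big(\zeta+\eta\,\phi(c_i(j))\big).
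\]
So $\rho_i\le0$, and by symmetry $\rho_j\le0$.

\emph{Step 4: conclusion.} Put $\chi=2\eta q\,z(i)z(j)$, so that $\chi^2=4\eta^2\omega(i)\omega(j)$. Step 3 shows that
\[
\eta(s_k'-s_k)\le\chi\alpha-\tfrac12\chi^2b^2 .
\]
Hoeffding's lemma gives $\E e^{\eta s_k'}\le e^{\eta s_k}$. Summing over $k$ and adding $\E\tr G'\le\tr G$ proves $\E\Psi'\le\Psi$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:alg}}

\begin{lemma}\label{lem:tune}
The choice \eqref{eq:tune} satisfies \eqref{eq:cond}, and $\mu\theta(1+3\eps)+\mu\zeta\sbar^2/\theta\le\cB(p)$.
\end{lemma}

\begin{proof}
Let $E=\theta-\sbar$. Clearly $\eta\ge\eps^{-2}$. Since $\sigma_*\le\sbar$, we have $\tau=60\eps^{-5/2}\sigma_*\sqrt p/\theta\le E/\theta\le1$. Also
\[
22\eta\tau\sbar^2/\theta=1320\,\eps^{-9/2}p^{3/2}\sigma_*\sbar^2/\theta^2\le E^3/\theta^2\le E .
\]
The quantity to be bounded is thus at most
\[
\mu\big[(1+3\eps)(\sbar+E)+(1+5\eps)\sbar+E\big]\le(1+4\eps)\,2\mu\sbar+3\mu E .
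\]
In terms of the original budget, $2\mu\sbar\le(1+\eps)(\sigma_1+\sigma_2)$, and $(1+4\eps)(1+\eps)\le1+6\eps$. Finally, $\mu\le\sigma/\sbar$ and $\sbar\ge\sqrt\eps\,\sigma$ give $3\mu E\le180\,\eps^{-8/3}\sigma^{2/3}\sigma_*^{1/3}\sqrt p$.
\end{proof}

Below we write $\Phi_t=\Phi(H_t,N_t)$, and Proposition~\ref{prop:suff} is applied with the enlarged budget.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\widetilde y_t$ be the argument of the projection in \eqref{eq:pred}. By convexity of $F_t$, property $3^o$ and Jensen's inequality,
\[
\Phi_t=F_t(\delta_t/L)\le\frac{F_t(1)+F_t(-1)}2+\frac{\delta_t}L\cdot\frac{F_t(1)-F_t(-1)}2\le\Phi_{t-1}-\frac{\delta_t\widetilde y_t}{rL\mu\theta}.
\]
Our choice of subgradient at $\pm B$ ensures that $\delta_t\yh_t\le\delta_t\widetilde y_t$. Summing over $t$ and using $1^o$ with $\eta^{-1}\log(2d)=\eps^2$ gives
\[
a_n+rL\mu\theta\,\Phi_n\le rL\mu\theta(1+3\eps).
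\]
By \eqref{eq:lin}, Proposition~\ref{prop:suff} and $2^o$, we have $\Reg\le a_n+rL\mu\theta\,\Phi_n+rL\mu\zeta\sbar^2/\theta$. Lemma~\ref{lem:tune} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:doubling}]
Take $\eps=1/20$ and $p=\log(2d)$. Until the first nonzero query, predict $0$, which incurs no regret. After that, on seeing $X_t$, compute the smallest values $\sigma(t)$ and $\sigma_*(t)$ that are valid for $X_1,\dots,X_t$. Let $\hat\sigma$ and $\hat\sigma_*$ be $\sigma(t)$ and $\max\{\sigma_*(t),\sigma(t)p^{-3/2}\}$, each rounded up to an integer power of two. Whenever either changes, restart with budget $(\hat\sigma,\hat\sigma,\hat\sigma_*)$ before predicting.

Each epoch respects its budget, and $\hat\sigma_*\le\hat\sigma\le2p^{3/2}\hat\sigma_*$. By Theorem~\ref{thm:main}, its regret is $O(rL\hat\sigma^{2/3}\hat\sigma_*^{1/3}\sqrt p)$. This expression grows by a factor of at least $2^{1/3}$ at each restart. The total is therefore of the order of its final value, which is $O(rL(\sigma+\sigma^{2/3}\sigma_*^{1/3}\sqrt p))$.
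\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
\citet[Theorem~2]{FRS18} show that
\[
\Phi^0(H,M)=\frac r{\eta_0}\log\tr\exp\big(\eta_0H-\tfrac12\eta_0^2L^2M\big)
\]
does not increase on average under $(H,M)\mapsto(H\pm L\cH(X),M+\cH(X)^2)$ with a uniform sign. This function is convex in $H$, starts at $r\log d/\eta_0$, and is at least $r\lambda_1(H)-\frac12\eta_0rL^2\|M\|$.

Evaluate $\Phi^0$ at $\big(\sum_s\delta_s\cH(X_s^0),\sum_s\cH(X_s^0)^2\big)$, and add one copy of $rL\mu\theta\,\Phi$ for each sequence $(X_s^l)_s$ with $l\ge1$. Let $F(\delta)$ be the value of this sum after round $t$ if $\delta_t=\delta$, and predict the projection of $-(F(L)-F(-L))/(2L)$. As in the proof of Theorem~\ref{thm:main}, $a_t$ plus the total potential is nonincreasing. Apply the triangle inequality to the norm in \eqref{eq:lin} and bound each of the $m+1$ parts by its own potential.
\end{proof}

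\begin{proof}[Proof of Corollary~\ref{cor:mart}]
Take $L=1$ and $\delta_t=\xi_t$. By Theorem~\ref{thm:burk}, $e^{\eta\Phi_t}$ is a nonnegative supermartingale with initial value at most $2d\,e^{\eta(1+2\eps)}$. For $p=\log(2d)$, Jensen's inequality gives $\E\Phi_n\le1+3\eps$. For $p=\log(2d/\beta)$, Ville's inequality gives $\max_t\Phi_t\le1+3\eps$ with probability at least $1-\beta$. In both cases, conclude with $2^o$, Proposition~\ref{prop:suff} and Lemma~\ref{lem:tune}.
\end{proof}

\subsection{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound is Theorem~\ref{thm:main} with $\sigma_*=1$ and $\eps\to0$ slowly enough. For the lower bound, query every entry of a fixed $k_2\times k_1$ block and use \eqref{eq:lb}. By passing to subsequences we may assume that $k_1/k_2$ converges in $[0,\infty]$. If the limit is finite and positive, the Marchenko--Pastur law gives $\E\|S_n\|\ge(1-o(1))(\sqrt{k_1}+\sqrt{k_2})$. Otherwise the same bound follows from $\|S_n\|\ge\max\{\sqrt{k_1},\sqrt{k_2}\}$.
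\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loglog}]
Fix an integer $K\ge1$, and let $m=2^K$ and $m_l=2^lm$. A \emph{block of level $l$} consists of a set $I$ of $m_l$ rows and a set $J$ of $m_l$ columns such that the signs revealed in $I\times J$ sum to at least $l\,m\,m_l/2$. Any $m$ unused rows and $m$ unused columns form a block of level $0$.

To build a block of level $l+1$, build two blocks $(I,J)$ and $(I',J')$ of level $l$ from unused rows and columns. Then query the $2m_l^2$ entries of $I\times J'$ and $I'\times J$. If these signs sum to at least $m\,m_l$, the union is a block of level $l+1$. Otherwise discard both blocks permanently and try again.

To bound the success probability, split the new signs into $m^2$ groups of size $2\cdot4^l$. The sum $Y$ of one group has $\E Y^4\le3(\E Y^2)^2$. By the Paley--Zygmund inequality and symmetry, $\mathbb{P}(Y\ge2^l)\ge1/24$. Since $m^22^l=m\,m_l$, an attempt succeeds with probability at least $24^{-m^2}$.

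By Wald's identity, building a block of level $K$ uses at most $m(2\cdot24^{m^2})^K$ rows in expectation, and equally many columns. Let $d_1=d_2$ be twice this number, and stop if the rows run out. By Markov's inequality, the construction finishes with probability at least $1/2$. In that case, testing $S_n$ on the indicator vectors of $I$ and $J$ gives $\|S_n\|\ge Km/2$.

No entry is queried twice, and no row or column is queried more than $m_K=m^2$ times. So we may take $\sigma_*=1$ and $\sigma=m\le\sqrt{\log d}$. Since $\log d=\Theta(Km^2)$ and $\log\log d=\Theta(K)$, we obtain $\E\|S_n\|\ge Km/4=\Omega(\sqrt{\log d\log\log d})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Let $d_1=d_2=16^K$ and $V_0=\R^{d_1}$. In phase $l=0,\dots,K-1$ we have a subspace $V_l$ of dimension $m_l=4^{2K-l}$. Let the columns $w_1,\dots,w_{m_l}$ of $U$ be an orthonormal basis of $V_l$, and present the $m_l^2$ matrices $w_aw_b^\top/\sqrt{m_l}$. The phase adds $U\Xi U^\top/\sqrt{m_l}$ to the sum, where $\Xi$ is a matrix of independent signs.

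Let $\chi_l$ be the $(m_l/4)$th largest eigenvalue of $(\Xi+\Xi^\top)/(2\sqrt{m_l})$. Let $V_{l+1}\subset V_l$ be the image under $U$ of the span of the top $m_l/4$ eigenvectors. Every unit vector $x\in V_K$ lies in all of these subspaces, so $\|S_n\|\ge x^\top S_nx\ge\sum_l\chi_l$.

The symmetrized matrix has squared Frobenius norm at most $m_l$, so $|\chi_l|\le2$. By Wigner's semicircle law, $\chi_l$ converges in probability to a positive constant as $m_l\to\infty$. As $m_l\ge4^K$, we get $\E\|S_n\|=\Omega(K)$ for large $K$.

Both $\sum_tX_tX_t^\top$ and $\sum_tX_t^\top X_t$ equal the sum of the orthogonal projections onto $V_0,\dots,V_{K-1}$. Hence $\sigma^2=K=\Theta(\log d)$. Within a phase the $X_t$ are orthogonal and have squared Frobenius norm $1/m_l$. Hence $\nu^2\le\sum_l1/m_l\le4^{-K}=d_1^{-1/2}$.
\end{proof}

\section{Implementation}\label{app:impl}

We count real arithmetic operations, including exponentials, logarithms and square roots.

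\begin{proposition}
With the parameters of Theorem~\ref{thm:main}, $F_t(\pm1)$ can be computed to accuracy $\eps/n$ in $\mathrm{poly}(d,1/\eps,\log n)$ operations. Using these values in \eqref{eq:pred} gives $\Reg\le(1+\eps)\,rL\,\cB(\log2d)$.
\end{proposition}

\begin{proof}
We minimize the convex function $\eta^{-1}\log\Psi$ of $d+d^2$ variables. Each step changes $H$ by at most $\sqrt v\le1$ in norm, so $\|H\|\le n$. The point $u=(n+1)\one$, $c_k=0$ shows that $\Phi\le n+2$. Also $\zeta(N\one)_k\le\zeta vd\le d$. By \eqref{eq:slow}, a minimizer has $u_k\le n+d+2$, and by Lemma~\ref{lem:opt}(c) it has $\tr G\le2d$. We may therefore restrict to the convex body
\[
\Big\{(u,c_1,\dots,c_d):\ \Diag(u)-H\succeq\tfrac1{2d}I,\quad u\le(n+d+2)\one,\quad c_k\in\cC\Big\}.
\]
This body contains a cube of side $d^{-1/2}$ and lies in a ball of radius $\mathrm{poly}(d,1/\eps,n)$. On it the objective is at most $n+e^{O(d/\eps)}$ in absolute value. Separating hyperplanes, values and gradients cost $\mathrm{poly}(d)$ operations.

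The ellipsoid method needs a number of such evaluations that is polynomial in the dimension, the logarithm of the ratio of the outer and inner radii, and the logarithm of the ratio of the objective's range to the accuracy \citep[Section~2.2]{Bub15}. This proves the first claim.

The approximation changes $\widetilde y_t$ by at most $r\mu\theta\eps/n$. In the proof of Theorem~\ref{thm:main}, this adds at most $\eps rL\mu\theta\le\eps rL\,\cB(\log2d)$ over all rounds.
\end{proof}

\end{document}
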